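# Adaptive Wage Competition

Claude

*Autonomous unpublished manuscript*

### What Hannan Consistent Firms Learn in Markets with Screening

## 1. Introduction

### Motivation

[Gonzalez, 2023] asks whether an employer with no prior can learn its way to equilibrium under adverse selection, and studies a single firm. For a monopsonist, equilibrium is an optimum, so low regret points towards it.

The question is harder when firms compete and can screen workers by offering different hours. A pure equilibrium may then fail to exist [Rothschild and Stiglitz, 1976]. Moreover, Hannan consistency only leads play to the set of coarse correlated equilibria, in which offers may be correlated in any way. It is not clear that prior-free learning predicts anything in such a market.

This paper shows that it makes an exact prediction in a class of economies with any finite number of worker types. It also shows that the prediction can fail outside that class.

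### Key Results

**Economic Theory**

- In a regular economy, as the number of firms $N$ grows, **all Hannan consistent play** leads to one explicit distribution of surplus for each worker type. This includes economies with no pure equilibrium. Firms may use different algorithms and may correlate their offers (Theorems 6 and 7).
- Regularity cannot be dropped. In a four-type economy, industry profit can stay **bounded away from zero for every number of Hannan consistent firms** (Theorem 11).

**Online Learning**

- The distance to the limit is $\tilde{\mathcal O}(N^{-1/2})$, and the exponent is optimal (Theorems 7 and 9).
- Firms that observe only their own profit reach this accuracy in a number of periods polynomial in $N$, for a fixed number of types (Corollary 8).

**Policy Analysis**

- When the limit is random, it has persistent dispersion in pay. It is better for every worker type than the separating allocation, but it is constrained inefficient (Corollary 10).

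### Literature Review

**Competitive screening.** The separating allocation and the non-existence problem are due to [Rothschild and Stiglitz, 1976] and [Riley, 1979]. [Dasgupta and Maskin, 1986] obtain a mixed equilibrium. [Farinha Luz, 2017] characterises the symmetric equilibrium with two types and proves it unique. [Lester et al., 2019] study the linear contracts used here.

From the last two papers and [Garrett et al., 2019] I take the description of menus by utility vectors and the idea of an ordered family of offers solving differential equations. Those papers concern Nash equilibrium. Here offers need not be independent, and no individual offer need be a best reply. To my knowledge, the resulting uniqueness theorem is new even with two types.

**Learning in price competition.** No-regret firms can keep positive profits in a Bertrand market [Nadav and Piliouras, 2010]. Up to the price grid, those profits vanish exponentially in $N$ [Maiti et al., 2026]; see also [Feldman et al., 2016]. I borrow from this work the step of averaging regret inequalities over firms. [Onger and Foscari, 2026] study no-internal-regret market makers facing an informed trader, in a game that has pure equilibria.

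**Methods.** [Attar et al., 2021] use robustness to entry to select an allocation in non-exclusive markets. Bounding coarse correlated equilibria by a weighted sum of deviations is familiar from auctions [Feldman et al., 2016] [Ahunbay and Bichler, 2025].

## 2. Set-Up

### The Market

There are $n\ge2$ worker types, with probabilities $f_k>0$, reservation wages $0\le v_1<\dots<v_n$ and productivities $u_1<\dots<u_n\le1$. The gains from trade $s_k=u_k-v_k$ are positive.

A contract $(q,w)\in[0,1]\times[0,2]$ specifies hours and total pay. It gives a type $k$ worker surplus $w-v_kq$ and the firm profit $u_kq-w$.

In each period $i=1,\dots,K$, each firm $l=1,\dots,N$, with $N\ge2$, posts a finite menu $M_i^l$. A worker then arrives whose type is independent of the past and of the menus. She takes her best contract or the outside option $(0,0)$. Ties go to longer hours and are then split uniformly among firms.

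Let $S_i^l(M)$ be the profit firm $l$ would have made in period $i$ by posting $M$, all else fixed. Let $\mathcal M$ be the set of menus with at most $n$ contracts whose entries are multiples of $N^{-2}$, including the empty menu. Total regret is

$$\mathcal R_K=\sum_{l=1}^N\Big(\max_{M\in\mathcal M}\sum_{i=1}^K\big[S_i^l(M)-S_i^l(M_i^l)\big]\Big)^+ .$$

**Definition 1: Hannan Consistency.** Play is Hannan consistent if $\mathcal R_K/K\to0$ almost surely.

A *coarse correlated equilibrium* (CCE) is a distribution of menu profiles under which no firm gains by switching to any fixed menu. Independent draws from a CCE give Hannan consistent play, by the law of large numbers.

### Menus as Surplus Vectors

Write $\Delta_k=v_k-v_{k-1}$. For $V\in\mathbb R^n$ define

$$q_1(V)=1,\qquad q_k(V)=\frac{V_{k-1}-V_k}{\Delta_k},\qquad \pi_k(V)=s_kq_k(V)-V_k,\qquad \Pi(V)=\sum_kf_k\pi_k(V).$$

Let $\mathcal V=\{V\ge0:\ 1\ge q_2(V)\ge\dots\ge q_n(V)\ge0\}$.

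Suppose a set of contracts, including the outside option, gives each type $k$ maximal surplus $V_k$ at hours $\hat q_k$. The incentive constraints imply $\hat q_k\le q_k(V)\le\hat q_{k-1}$. Hence $V\in\mathcal V$, and the profit from type $k$ is at most $\pi_k(V)$. Conversely, for $V\in\mathcal V$ the menu

$$M(V)=\{(q_k(V),\,V_k+v_kq_k(V)):k\le n\}$$

delivers $V$ and attains these profits. Its highest pay is $V_1+v_1$.

Let $X_i\in\mathcal V$ be the surplus vector offered by the whole market in period $i$. Let $P_i\le\Pi(X_i)$ be expected industry profit given the menus. The object of study is the empirical distribution function $G_k^K$ of $X_{1k},\dots,X_{Kk}$. Distances are measured by

$$\mathsf d(G,G')=\max_k\int|G_k-G_k'|.$$

### Offline Monopsony Problem and Regularity

Put $\gamma_k=s_k/\Delta_k$ and $\sigma_k=f_k\gamma_k$ for $2\le k\le n$, with $\sigma_1=\sigma_{n+1}=0$. Then

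$$\Pi(V)=f_1s_1+\sum_kc_kV_k,\qquad c_k=\sigma_{k+1}-\sigma_k-f_k .$$

Let $F_k=\sum_{j\le k}f_j$, $C_k=\sum_{j\le k}c_j=\sigma_{k+1}-F_k$ and $m_k=-c_k/f_k$.

A monopsonist who raises a full-time wage from $v_k$ to $v_{k+1}$ changes its profit by $\Delta_{k+1}C_k$. So $C_k$ is the slope of monopsony profit, and $m_k$ measures its curvature.

**Definition 2: Regularity.** The economy is regular if

- **(R1)** $m_k>0$ for all $k\ge2$, and no $C_k$ is zero;
- **(R2)** $m_k(u_{k-1}-v_k)\le m_{k-1}(u_k-v_{k-1})$ for all $k\ge3$.

Under (R1), monopsony profit is concave on the grid of reservation wages. It has a unique peak $v_{b^*}$, where $b^*=\min\{k:C_k<0\}$. Condition (R2) limits how fast the curvature grows, and it holds whenever $m_2\ge\dots\ge m_n>0$.

Apart from the knife-edge case $C_k=0$, every two-type economy is regular. So is the uniform linear economy, in which $u=a+\beta v$ with $0<\beta<1$ and the types are all the points of an evenly spaced grid that have gains from trade. There $m_k=2-\beta$ for $1<k<n$, and $m_n\le2-\beta$.

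Throughout, $c$, $C$ and the constants in $\mathcal O(\cdot)$ and $\asymp$ are positive and depend only on the economy.

## 3. Equilibrium Convergence

### The Wage Ladder

Let $\underline U$ be the separating (Riley) vector, defined by $\pi_k(\underline U)=0$ for all $k$. Its coordinates and hours are positive. Its hours are strictly decreasing, by the identity

$$\pi_k-\pi_{k-1}=(u_k-u_{k-1})q_k-s_{k-1}(q_{k-1}-q_k).\tag{1}$$

Assume regularity. If $C_1<0$, let $G_k^*$ be the point mass at $\underline U_k$, and put $\overline U=\underline U$.

If $C_1>0$, a small subsidy to type 1 profitably upsets the Riley allocation. This is the classical non-existence case. For it I build a path $U(\tau)$, $\tau\le0$, called the *ladder*, in phases $b=1,\dots,b^*-1$.

In phase $b$, the types $k\le b$ form a *pool*. They work full time for a common pay $x$, so $U_k=x-v_k$. The path solves the linear system

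$$C_b\,\dot x=-\sum_{k\le b}f_k\pi_k(U),\qquad m_k\dot U_k=\pi_k(U)\quad(k>b).\tag{2}$$

The phase ends when $q_{b+1}(U)$ reaches 1. In phase 1 take the solution

$$U_k=\underline U_k+a_ke^{\rho\tau},\qquad \rho=\frac{f_1}{C_1},\qquad a_k=\frac{\gamma_ka_{k-1}}{1+\gamma_k+\rho m_k}.$$

The constant $a_1>0$ only translates time. Choose it so that the last phase ends at $\tau=0$. Set $\overline U=U(0)$ and $U(-\infty)=\underline U$, and define

$$G_k^*(U_k(\tau))=e^\tau .\tag{3}$$

Phase $b$ occupies $[t_b,t_{b+1})$, where $t_1=-\infty$ and $t_k=0$ for $k\ge b^*$. Write $y_k=\dot U_k$ for right derivatives, put $q_{n+1}=0$, and let

$$\nu_k(\tau)=\sum_{j\le k}\big[c_jy_j(\tau)+f_j\pi_j(U(\tau))\big],\qquad\nu_0=0 .$$

**Proposition 3: Properties of the Ladder.** In a regular economy with $C_1>0$, every phase ends, and the following hold.

- **(a)** $U(\tau)\in\mathcal V$, $\Pi(U(\tau))=0$ and $\overline U_1+v_1<1$.
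- **(b)** Each $y_k$ is nondecreasing, $y_k\asymp e^{\rho\tau}$ and $\pi_k=\mathcal O(e^{\rho\tau})$. The function $\log y_k$ is Lipschitz on $(-\infty,t_k)$. If $2\le k<b^*$, then $y_k$ jumps strictly upwards at $t_k$.
- **(c)** For $k\ge2$ and $\tau\le t_k$, we have $q_k-q_{k+1}\ge c$ and $q_{k-1}-q_k\ge c\min\{1,t_k-\tau\}$.
- **(d)** In phase $b$, we have $\nu_k\ge c$ for $1\le k<b$ and $\nu_k=0$ for $k\ge b$.

### Entry

Suppose the market offers surplus distributions $G=(G_k)$. An outsider who posts $M(V)$ and wins ties earns

$$J_G(V)=\sum_kf_k\pi_k(V)\,G_k(V_k).$$

**Proposition 4: No Profitable Entry.** In a regular economy with $C_1>0$, $J_{G^*}(V)\le0$ for all $V\in\mathcal V$. Equality requires $V\le\underline U$ or $V=U(\tau)$ for some $\tau$.

The next theorem is a robust converse. Let $\mathcal T=\{V\in\mathcal V:V_n\ge\underline U_n/2,\ V_1+v_1\le3/2\}$.

**Definition 5: Competitive Lottery.** Let $(X,P)$ be a bounded random pair with $X\in\mathcal V$ and $P\le\Pi(X)$, and let $G_k$ be the distribution function of $X_k$. The pair is $\eta$-*competitive* if $\mathbb EP\ge-\eta$ and $J_G(V)\le\eta$ for all $V\in\mathcal T$.

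**Theorem 6: Uniqueness and Stability.** In a regular economy, for all small $\eta>0$, every $\eta$-competitive lottery satisfies

$$|\mathbb EP|\le C\eta\log\tfrac1\eta,\qquad \mathsf d(G,G^*)\le C\sqrt\eta\,\log^{3/2}\tfrac1\eta .$$

If $C_1<0$, the second bound improves to $C\eta\log\frac1\eta$. In particular, every $0$-competitive lottery has marginals $G^*$.

### Interpretation

In a Bertrand market, an entrant takes the incumbents' profit by slightly beating their offer. Against random menus this argument fails, because an offer may attract the unprofitable types more often than the profitable ones.

The ladder replaces it. Integrated over $\tau$, the entry profits of the menus $M(U(\tau))$ are at least the industry's profit, for any lottery above the Riley vector. If entry is unprofitable and the industry breaks even, almost every rung must therefore earn exactly zero. Each such rung is then an optimal entry, and its first-order conditions determine the marginals.

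The limit is also an equilibrium object. If each firm independently draws a rung with distribution function $e^{\tau/(N-1)}$, its best rival offer has marginals $G^*$. By Proposition 4 this is a Nash equilibrium.

## 4. Algorithmic Bounds

### Upper Bound

**Theorem 7: Upper Bound for Arbitrary Policies.** Fix a regular economy. For any $N$, $K$, policies and $\delta\in(0,1)$, put

$$\eta=\frac1N+\frac{\mathcal R_K}{K}+\sqrt{\frac{\log(N/\delta)}K},\qquad L=\log(2+1/\eta).$$

With probability at least $1-\delta$, average industry profit is at most $C\eta L$ in absolute value, and

$$\mathsf d(G^K,G^*)\le C\sqrt\eta\,L^{3/2}.$$

If $C_1<0$, the last bound improves to $C\eta L$.

**Corollary 8: Prior-Free Convergence.** In a regular economy, all Hannan consistent play satisfies

$$\limsup_{K\to\infty}\mathsf d(G^K,G^*)\le CN^{-1/2}\log^{3/2}N\quad\text{almost surely.}$$

If every firm runs Exp3.P on $\mathcal M$ with horizon $K\ge N^{4n+4}\log(N/\delta)$, then $\mathsf d(G^K,G^*)$ obeys the same bound with probability at least $1-2\delta$.

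### Lower Bound

**Theorem 9: Lower Bound.** There is a regular two-type economy which has, for every $N\ge2$, a CCE whose surplus distributions satisfy

$$\mathsf d(G,G^*)\ge\frac1{288\sqrt N}.$$

Thus the first bound in Corollary 8 is optimal up to its logarithmic factor.

## 5. Structural Analysis

### Hours and Welfare

**Corollary 10: The Competitive Limit.** Consider a regular economy with $C_1>0$, and let $V^*$ be the mean of $G^*$. Under Hannan consistent play, as $K\to\infty$ and then $N\to\infty$:

1. Each type's average surplus tends to $V_k^*>\underline U_k$.
2. For $k\ge2$, average hours tend to $q_k(V^*)\in(q_k(\underline U),1)$. In particular, types $2,\dots,b^*$ work less than under monopsony.
3. Some deterministic break-even menu gives every type strictly more than $V_k^*$.

### Rents That Survive Entry

**Theorem 11: Persistent Rents.** There is a four-type economy satisfying (R1), and a lottery over menus with strictly positive expected profit, against which no menu earns a positive expected profit.

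Hence, for every $N\ge2$, it is a CCE for all firms to post a common draw from this lottery. Industry profit is then a positive constant independent of $N$. The economy has such lotteries with different surplus distributions.

Firms here are identical, and there are no entry costs, capacity limits or search frictions. The rent arises because two types share a contract. Correlation across the terms of the incumbents' offers then changes how often an entrant wins the higher of these types, without changing that type's average surplus.

## 6. Conclusion

In regular screening markets, Hannan consistency and a large number of firms determine each type's distribution of surplus, even when no pure equilibrium exists. The worst-case error is of order $N^{-1/2}$, up to logarithms. Without regularity, even the zero-profit prediction can fail.

The results concern time averages, independent worker draws and finitely many types. They determine the marginal distribution for each type, and make no claim about the joint distribution across types. Regularity is sufficient, and I have not found the exact boundary between the two regimes.

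## 7. Additional Material

### Proof of Proposition 3

**Speeds.** In phase $b$ and for $k>b$, let

$$p_k=m_k\dot y_k=\gamma_ky_{k-1}-(1+\gamma_k)y_k .$$

I claim that all $y_k$ and all these $p_k$ are positive. This is explicit in phase 1. Within a later phase,

$$\dot y_b=F_by_b/C_b>0,\qquad \dot p_k=\gamma_k\dot y_{k-1}-(1+\gamma_k)p_k/m_k,$$

so positivity persists by induction on $k$. Note that $p_k>0$ gives $y_{k-1}-y_k>y_k/\gamma_k$.

At a switch from phase $b$ to phase $b+1$, system (2) gives the new pool speed in terms of the old speeds:

$$\frac{C_by_b-f_{b+1}m_{b+1}y_{b+1}}{C_{b+1}}=y_b+\frac{f_{b+1}m_{b+1}(y_b-y_{b+1})}{C_{b+1}}>y_b>y_{b+1}.$$

The other speeds are continuous, so the remaining $p_k$ do not fall. This proves the claim.

While $q_{b+1}\le1$, the speed $y_{b+1}\le s_{b+1}/m_{b+1}$ is bounded, whereas $y_b$ grows exponentially. So each phase ends. Part (b) follows from the formula in phase 1 and the compactness of $[t_2,0]$.

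**Hours.** For $k\ge b+2$, the inequality $p_k>0$ and (R2) give

$$\pi_{k-1}=m_{k-1}y_{k-1}>\frac{m_{k-1}(u_k-v_{k-1})}{m_ks_k}\,\pi_k\ge\frac{u_{k-1}-v_k}{s_k}\,\pi_k .$$

Substituting in (1) yields

$$s_{k-1}(q_{k-1}-q_k)>(u_k-u_{k-1})\Big(q_k-\frac{\pi_k}{s_k}\Big)\ge(u_k-u_{k-1})\frac{\underline U_k}{s_k}.$$

So the gaps between hours outside the pool are bounded below, and every phase has positive length. Also $\dot q_k>y_k/s_k$ for $k>b$. This gives $q_n\ge q_n(\underline U)$ and $1-q_{b+1}\ge c\min\{1,t_{b+1}-\tau\}$. Part (c) and $U(\tau)\in\mathcal V$ follow.

**Multipliers.** System (2) says that $\nu_k=0$ for $k\ge b$. For $k<b$, the function $\nu_k$ jumps to a positive value at $t_{k+1}$ and jumps upwards at later switches. Within phase $b$,

$$\dot\nu_k=(C_kF_b/C_b-F_k)\,y_b>0,$$

since $C_k>C_b>0$. This proves (d).

Finally, $\nu_n=0$ reads $\dot\Pi+\Pi=0$. Since $\Pi$ is bounded as $\tau\to-\infty$, it vanishes. At $\tau=0$ we have $u_{b^*}-x=\pi_{b^*}>0$, so $x<1$. ∎

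### Proof of Proposition 4

For $V\in\mathcal V$ let $e_k^+=(V_k-\overline U_k)^+$. The sequence $V_k+v_k$ is nondecreasing, while $\overline U_k+v_k$ is constant for $k\le b^*$. Thus $e_1^+\le\dots\le e_{b^*}^+$. Summation by parts and (R1) give

$$\sum_kc_ke_k^+\le C_{b^*}e_{b^*}^++\sum_{k>b^*}c_ke_k^+\le-c\max_ke_k^+ .\tag{4}$$

Inequality (4) also holds when $b^*=1$.

**Clipping.** We have

$$f_k\big[\pi_k(V)-\pi_k(V\wedge\overline U)\big]=\sigma_k(e^+_{k-1}-e^+_k)-f_ke^+_k .$$

If this is negative, then $e_k^+>0$ and $G_k^*(V_k)=1$. Hence

$$J_{G^*}(V)\le J_{G^*}(V\wedge\overline U)+\sum_kc_ke_k^+.$$

Next take the maximum with $\underline U$. Terms with $V_k\le\underline U_k$ remain zero, and the others weakly increase. Both operations preserve the inequalities $V_{k-1}-V_k\le\Delta_k$. It therefore suffices to treat vectors that satisfy these inequalities and have $V_k=U_k(\tau_k)$ with $\tau_k\in[-\infty,0]$.

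**Telescoping.** Let $\Phi_k(\tau)=-e^\tau\sum_{j\le k}f_j\pi_j(U(\tau))$. Then $\Phi_n=0$ and $\dot\Phi_k=e^\tau(\sigma_{k+1}y_k-\nu_k)$.

The first term of $J_{G^*}(V)$ is $-\Phi_1(\tau_1)$. For $k\ge2$, the $k$th term is $\Phi_{k-1}(\tau_{k-1})-\Phi_k(\tau_k)-I_k$, where

$$I_k=\int_{\tau_k}^{\tau_{k-1}}\big[\sigma_k(e^s-e^{\tau_k})y_{k-1}(s)-e^s\nu_{k-1}(s)\big]\,ds .$$

Thus $J_{G^*}(V)=-\sum_{k\ge2}I_k$.

If $\tau_{k-1}<\tau_k$, then $I_k>0$. If $\tau_{k-1}>\tau_k$, then $\tau_{k-1}\le t_k$, because otherwise $V_{k-1}=U_k(\tau_{k-1})+\Delta_k>V_k+\Delta_k$. So $\nu_{k-1}$ vanishes on the range of integration, and again $I_k>0$. Together with (4), this proves the inequality and its equality case. ∎

### Proof of Theorem 6

Put $h=\sqrt{\eta\log(1/\eta)}$, $e_k^+=(X_k-\overline U_k)^+$ and $e_k^-=(\underline U_k-X_k)^+$.

**Step 1: the floor.** For $0<t\le\underline U_n/2$, the vector $\underline U-t\mathbf 1$ lies in $\mathcal T$ and earns $t$ on every type. Hence $G_k(\underline U_k-t)\le\eta/(f_kt)$. Integrating, and using $X_k\ge0$, gives $\mathbb Ee_k^-=\mathcal O(h^2)$.

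If $C_1<0$, then

$$-\eta\le\mathbb EP\le\mathbb E\Pi(X)=\sum_kc_k\,\mathbb E(e_k^+-e_k^-).$$

By (4), $\mathbb Ee_k^+$ and $|\mathbb EP|$ are $\mathcal O(h^2)$, which proves this case. From now on $C_1>0$.

**Step 2: the profit identity.** Write $g_k(\tau)=G_k(U_k(\tau))$ and $J(\tau)=J_G(U(\tau))$. On the ladder, $\sum_kf_k\pi_k=0$ and $f_k\pi_k=\nu_k-\nu_{k-1}-c_ky_k$. Therefore

$$J=\sum_kc_ky_k(1-g_k)+Q,\qquad Q=\sum_{k<n}\nu_k(g_k-g_{k+1}).$$

Every term of $Q$ is nonnegative. Indeed, $\nu_k>0$ only if $k$ and $k+1$ are both in the pool, and then $X_k+v_k\le X_{k+1}+v_{k+1}$ implies $g_k\ge g_{k+1}$.

A change of variables gives $\int_{-\infty}^0y_k(1-g_k)\,d\tau=\mathbb E(X_k-e_k^++e_k^-)-\underline U_k$. Integrating the identity for $J$ and rearranging,

$$\big(\mathbb E\Pi(X)+\eta\big)+\Big(-\sum_kc_k\mathbb Ee_k^+\Big)+\int J^-+\int Q=\int J^++\eta-\sum_kc_k\mathbb Ee_k^- .$$

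All four terms on the left are nonnegative. The right side is $\mathcal O(h^2)$, by Step 1 and $J^+\le\min\{\eta,Ce^{\rho\tau}\}$. With $\omega=|J|+Q$, it follows that

$$|\mathbb EP|=\mathcal O(h^2),\qquad\mathbb Ee_k^+=\mathcal O(h^2),\qquad\int\omega=\mathcal O(h^2).\tag{5}$$

In particular, every interval of length $h$ in $(-\infty,0]$ contains a *good* point, at which $\omega=\mathcal O(h)$.

**Step 3: the marginals.** I prove by downward induction on $k$ that

$$|g_k(\tau)-e^\tau|=\mathcal O(he^{-\rho\tau})\quad\text{for all }\tau\le0.\tag{6}$$

Assume (6) for all larger indices.

*(i) Inside the pool.* Suppose $k<b^*$ and $\tau$ lies in a phase $b\ge k$. By (2) and zero total profit,

$$C_by_b\,(g_k-e^\tau)=-J+\sum_{j\le b}f_j\pi_j(g_j-g_k)+\sum_{j>b}f_j\pi_j(g_j-e^\tau).$$

By Proposition 3(b,d) and the induction hypothesis, the right side is $\mathcal O(\omega+h)$. So (6) holds at good points. Since $g_k$ is monotone and at most 1, it holds on all of $[t_k+h,0]$. For $k=1$ this completes the induction, so let $k\ge2$.

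*(ii) Changing one coordinate.* Let $V$ be $U(\tau)$ with $d$ added to coordinate $k$. If $V\in\mathcal T$, then $J_G(V)\le\eta$ reads

$$f_k\pi_k(U(\tau))\,[G_k(V_k)-g_k(\tau)]\le d\,[(f_k+\sigma_k)G_k(V_k)-\sigma_{k+1}g_{k+1}(\tau)]+\eta-J(\tau).\tag{7}$$

The term in $g_{k+1}$ is absent when $k=n$. By Proposition 3(c), an increase of size $\mathcal O(h)$ is feasible at every $\tau\le t_k$. There is also a constant $\Lambda\ge1$ such that lowering coordinate $k$ of $U(\tau+h)$ to $U_k(\tau)$ is feasible whenever $\tau\le\tau^*:=t_k-\Lambda h$.

*(iii) Near $t_k$.* Let $z=U_k(t_k+h)$ if $k<b^*$, and $z=\overline U_k+h$ otherwise. Then $G_k(z)=e^{t_k}+\mathcal O(h)$. This follows from (i) in the first case, and from (5) and Markov's inequality in the second.

Apply (7) at a good point $\tau\in[\tau^*-h,\tau^*]$, with $V_k=z$. There $\pi_k=m_ky_k\ge c$, so $G_k(z)-g_k(\tau)=\mathcal O(h)$. By monotonicity, (6) holds on $[\tau^*,\min\{t_k+h,0\}]$.

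*(iv) Below $\tau^*$.* Put

$$\theta=\frac{\sigma_{k+1}}{f_km_k},\qquad\hat g(\tau)=\frac1h\int_\tau^{\tau+h}g_k,\qquad D(\tau)=g_k(\tau+h)-g_k(\tau).$$

Then $\hat g'=D/h$ almost everywhere, $\int D\le h$, and $f_k+\sigma_k=(1+\theta)f_km_k$.

Apply (7) twice: at $\tau$ with $V_k=U_k(\tau+h)$, and at $\tau+h$ with $V_k=U_k(\tau)$. In both cases $m_k|d|/(h\pi_k)=1+\mathcal O(h)$, by Proposition 3(b). Dividing by $f_k\pi_kh$ and using $\eta\le h^2$ gives

$$(1+\theta)g_k(\tau)-\theta g_{k+1}(\tau+h)-R(\tau)\ \le\ \hat g'(\tau)\ \le\ (1+\theta)g_k(\tau+h)-\theta g_{k+1}(\tau)+R(\tau),$$

where

$$R(\tau)=Ce^{-\rho\tau}\Big(h+\frac{\omega(\tau)+\omega(\tau+h)}h\Big).$$

Both $g_k(\tau)$ and $g_k(\tau+h)$ are within $D(\tau)$ of $\hat g(\tau)$. By the induction hypothesis, $\phi=\hat g-e^\tau$ therefore satisfies

$$|\phi'-(1+\theta)\phi|=\mathcal O(D+R).$$

Part (iii) gives $\phi(\tau^*)=\mathcal O(h)$. Integrating backwards and using (5),

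$$|\phi(\tau)|\le|\phi(\tau^*)|+C\int_\tau^{\tau^*}e^{-(1+\theta)(s-\tau)}(D+R)(s)\,ds=\mathcal O(he^{-\rho\tau}).$$

Since $\hat g(\tau-h)\le g_k(\tau)\le\hat g(\tau)$, this proves (6).

**Step 4: the distance.** By Step 1, (5) and (6),

$$\int|G_k-G_k^*|\le\mathbb Ee_k^-+\mathbb Ee_k^++C\int_{-\infty}^0\min\{h,e^{\rho\tau}\}\,d\tau=\mathcal O\big(h\log\tfrac1h\big).\qquad∎$$

### Proof of Theorem 7

We may assume that $\eta$ is small, and hence that $N$ is large, since otherwise the bounds are trivial.

For $M\in\mathcal M$, consider type $k$'s preferred contract in $M$. Define $\psi(M,k,X)$ to be its profit if its surplus exceeds $X_k$, and $-2$ if its surplus equals $X_k$. In all other cases set $\psi=0$.

Let $k_i$ be the type in period $i$. A firm that does not hire this worker faces a best alternative of exactly $X_{ik_i}$. So $S_i^l(M)\ge\psi(M,k_i,X_i)$ for all firms but at most one. Profits lie in $[-2,1]$, and the industry earns at most 1 per period. Summing the regret inequalities over firms gives

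$$\frac1K\sum_i\psi(M,k_i,X_i)\le\frac4N+\frac{\mathcal R_K}{NK}.$$

Comparison with the empty menu shows that realised industry profit is at least $-\mathcal R_K$.

Since $|\mathcal M|=\mathcal O(N^{4n})$, Azuma's inequality and a union bound give the following with probability at least $1-\delta$:

$$\frac1K\sum_i\sum_kf_k\psi(M,k,X_i)\le C\eta\quad\text{for all }M\in\mathcal M,\qquad\frac1K\sum_iP_i\ge-C\eta.\tag{8}$$

On the same event, average realised profit is within $C\eta$ of $\frac1K\sum_iP_i$.

Draw $i$ uniformly from $\{1,\dots,K\}$ and, independently, $t$ uniformly from $[0,1/N]$. I claim that $(X_i+t\mathbf 1,\,P_i-t)$ is $\mathcal O(\eta)$-competitive. The profit condition follows from (8).

For the entry condition, fix $V\in\mathcal T$. Among the contracts $(1-v_k,(1-v_k^2)/2)$, type $k$ prefers its own to that of type $j$ by $(v_k-v_j)^2/2$. Mix these contracts into those of $M(V-t\mathbf 1)$ with weight $CN^{-2}$, and round to the grid. For large enough $C$, this gives $M_t\in\mathcal M$ in which each type strictly prefers a contract within $\mathcal O(N^{-2})$ of its contract in $M(V-t\mathbf 1)$. Consequently

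$$\psi(M_t,k,X)\ge\pi_k(V)\,\mathbb 1(X_k+t\le V_k)-\frac CN-C\,\mathbb 1\big(|X_k+t-V_k|\le CN^{-2}\big).$$

The last indicator has mean $\mathcal O(1/N)$ over $t$. Averaging (8) over $t$ proves the claim.

The shift by $t$ changes distances and profit by at most $1/N$, so Theorem 6 gives the result. ∎

### Proof of Corollary 8

For the first statement, take $\delta=K^{-2}$ in Theorem 7 and apply the Borel–Cantelli lemma.

For the second, I use the following guarantee [Auer et al., 2002] [Bubeck and Cesa-Bianchi, 2012, Theorem 3.2]. With $m$ actions and bounded rewards chosen by a possibly adaptive opponent, Exp3.P observes only its own reward and has regret $\mathcal O(\sqrt{Km\log(m/\delta')})$ with probability at least $1-\delta'$.

Take $m=|\mathcal M|$ and $\delta'=\delta/N$. With probability at least $1-\delta$,

$$\mathcal R_K/K=\mathcal O\big(N^{2n+1}\sqrt{\log(N/\delta)/K}\big)=\mathcal O(1/N).$$

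Theorem 7 now applies with $\eta=\mathcal O(1/N)$. ∎

### Proof of Theorem 9

Take $f=(\frac12,\frac12)$, $v=(0,\frac14)$ and $u=(\frac14,\frac34)$. Use the coordinates $\alpha=4V_1-1$ and $\beta=12V_2-2$. Then

$$8f_1\pi_1=-\alpha,\qquad 8f_2\pi_2=2\alpha-\beta,\qquad q_2=\alpha+(1-\beta)/3 .$$

Here $C_1=\frac12$ and $\rho=1$, and the ladder is $\alpha=\beta=e^\tau$.

Let $a=1/(6\sqrt N)$ and $\chi(r)=r(1-r)^2$. Draw $r\in[0,1]$ with distribution function $H(r)=r+a\chi(r)$. A uniformly chosen leader posts the menu with $(\alpha,\beta)=(r,r)$, and all other firms post $(0,r)$. The leader hires both types, since it offers type 2 longer hours. Every firm has zero expected profit.

Consider a fixed deviation. The clipping step of Proposition 4 applies, because the only atom among rival offers is at $\alpha=0$, where $\pi_1=0$. So we may take $\alpha,\beta\in[0,1]$. Eight times the deviation profit is at most

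$$(2\alpha-\beta)H(\beta)-\alpha H(\alpha)-\frac{\alpha(1-H(\alpha))}N .\tag{9}$$

The last term arises because a deviating leader faces no rival offer above $\alpha=0$ for type 1.

Put $d=|\alpha-\beta|$. Since $|\chi'(r)|\le\min\{1,2(1-r)\}$, the first two terms of (9) equal

$$-d^2+a\big[\alpha(\chi(\beta)-\chi(\alpha))+(\alpha-\beta)\chi(\beta)\big]\le-d^2+3a\big[\alpha(1-\alpha)d+d^2\big]\le\tfrac92a^2\alpha^2(1-\alpha)^2 .$$

The last term of (9) is at most $-\alpha(1-\alpha)/(2N)$. Hence (9) is nonpositive, and the distribution is a CCE.

Finally, $\int|G_1-G_1^*|=\frac a4\int_0^1\chi=a/48$. ∎

### Proof of Corollary 10

Average surplus converges by Corollary 8. Let $\hat q_{ik}$ be type $k$'s hours in period $i$. Then

$$\Pi(X_i)-P_i=\sum_kf_ks_k\big(q_k(X_i)-\hat q_{ik}\big)$$

is a sum of nonnegative terms. Its time average vanishes in the limit, by Theorem 7 and $\Pi(V^*)=0$. Since $q_k$ is affine, average hours tend to $q_k(V^*)$. The strict inequalities follow from the monotonicity established in the proof of Proposition 3.

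For part 3, add a small $t>0$ to $V_1^*$. This is feasible because $q_2(V^*)<1$, and it raises profit to $C_1t$. Then add $C_1t$ to every coordinate. ∎

### Proof of Theorem 11

Start from three equally likely types with $v=(0,\,0.1,\,0.3)$ and $u=(0.2,\,0.5,\,0.8)$. Here $C_1=1$, $C_2=1/6$, $m_2=2.5$ and $m_3=3.5$. This economy is regular, with $b^*=3$. The symbols $U$, $G^*$, $J_{G^*}$ and $m_3$ refer to it throughout the proof.

Add a fourth type with mass $\varepsilon$, reservation wage $v_4=v_3+\theta\Delta_3$ and, for now, $u_4=u_3$. Normalising the masses does not affect any sign. The parameter $\varepsilon$ is chosen last.

Type 4's surplus from type 3's contract is $z(V)=V_3-\theta(V_2-V_3)$. Write $\zeta(\tau)=z(U(\tau))$. Since $y_2/y_3$ is bounded, we can fix $\theta>0$ so small that

$$\dot\zeta\ge y_3/2,\qquad\zeta(-\infty)>0,\qquad1+\gamma_4\ge4m_3 .$$

**Step 1: twisting the ladder.** Let $r^\circ=e^{t_2}\in(0,1)$, and draw $r$ uniformly from $(0,1)$. If $|r-r^\circ|\le\ell$, set $r'=2r^\circ-r$ with probability $p$. In all other cases set $r'=r$. Define

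$$Y=\big(U_1(\log r'),\,U_2(\log r'),\,U_3(\log r)\big).$$

The marginals of $Y$ are $G^*$. By Proposition 3(c), for small $\ell$ we have $Y\in\mathcal V$ and $Y_2-Y_3\ge2c'$ for some $c'>0$. Let $H$ be the distribution function of $z(Y)$, and let $H^*$ be its value when $p=0$. Thus $H^*(\zeta(\tau))=e^\tau$.

I claim that for small $\ell$ and every $p\in(0,1]$,

$$\Gamma:=\int_{-\infty}^0\pi_3(U(\tau))\,\big[e^\tau-H(\zeta(\tau))\big]\,d\tau>0.\tag{10}$$

Define $W$ by $W'(\zeta)=\pi_3/\dot\zeta$. Integration by parts gives $\Gamma=\int W\,dH-\int W\,dH^*$.

At $t_2$, the speed $y_2$ jumps upwards while $y_3$ and $\pi_3$ are continuous. So $W'$ jumps upwards at $z^\circ=\zeta(t_2)$. Near that point, for some $w_0>0$,

$$W(z)=\text{affine}+w_0|z-z^\circ|+\mathcal O\big((z-z^\circ)^2\big).$$

The twist preserves the mean of $z(Y)$. When it occurs, it moves $z(Y)$ away from $z^\circ$ by at least $c|r-r^\circ|$. Hence $\Gamma\ge p(c\ell^2-C\ell^3)$, which proves (10). Fix such an $\ell$.

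The twisted part of the distribution has a bounded density, and $H$ differs from $H^*$ only on a compact interior interval. So we can fix $p>0$ small enough that $(\log H)'\le2(\log H^*)'$. Because $y_3$ is nondecreasing,

$$(\log H)'\le\frac4{y_3(\tau)}\le\frac{1+\gamma_4}{\pi_3(U(\tau))}\quad\text{almost everywhere on }[\zeta(\tau),\infty).$$

Consider a four-type vector $V\in\mathcal V$ with $(V_1,V_2,V_3)=U(\tau)$. Then $t=V_4-\zeta(\tau)\ge0$ and $\pi_4(V)=\pi_3(V)-(1+\gamma_4)t$. Using $(1-x)^+\le e^{-x}$, we obtain

$$\pi_4(V)^+H(V_4)\le\pi_3(U(\tau))\,H(\zeta(\tau)).\tag{11}$$

**Step 2: the lottery.** Fix $r_0\in(0,\Gamma/4)$. There is $z_0\in(\zeta(-\infty),\underline U_3]$ such that $z(Y)\ge z_0$ whenever $r\ge r_0$.

The function $\pi_4=\gamma_4V_3-(1+\gamma_4)V_4$ vanishes at $(V_3,V_4)=(\underline U_3,\zeta(-\infty))$. So we can fix a finite $\tau_1<0$ such that

$$\pi_4(V)<0\quad\text{whenever }V_3\le U_3(\tau_1)\text{ and }V_4\ge z_0.\tag{12}$$

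Choose a Lipschitz function $\kappa\ge0$ that is compactly supported in $(\underline U_3,\overline U_3+c')$, is nonincreasing above $\overline U_3$, and satisfies

$$f_3\kappa(U_3(\tau))>H(\zeta(\tau))\ \text{ on }[\tau_1,0],\qquad f_3m_3\int\kappa<\int_{-\infty}^0\pi_3H(\zeta)\,d\tau+\frac\Gamma4.\tag{13}$$

This is possible because $m_3\,dU_3=\pi_3\,d\tau$.

The density of $G_3^*$ is bounded below on compact subsets of $(\underline U_3,\overline U_3]$. Hence $G_3^*-\varepsilon\kappa$ is a continuous distribution function for small $\varepsilon$. Let $X_3$ be its $r$-quantile. For small $\varepsilon$ we have $Y_3\le X_3\le Y_2$. Put $X_1=Y_1$, $X_2=Y_2$ and

$$X_4=\begin{cases}z(X)&\text{if }r\ge r_0,\\ X_3&\text{if }r<r_0.\end{cases}$$

Then $X\in\mathcal V$, and the lottery posts $M(X)$. Since $X_4\ge\max\{z(Y),z_0\}$,

$$\mathbb P(X_4\le z)\le H(z)\,\mathbb 1(z\ge z_0).\tag{14}$$

**Step 3: profit.** Profit on the first three types is affine in $X$, so its mean is $-\varepsilon f_3m_3\int\kappa$.

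Profit on a type 4 worker is at least $\pi_3(X)-\mathbb 1(r<r_0)$. The mean of this bound is $\int\pi_3e^\tau d\tau-r_0-\mathcal O(\varepsilon)$. By (10) and (13), total expected profit is at least $\varepsilon(\Gamma/2-\mathcal O(\varepsilon))$, which is positive for small $\varepsilon$.

**Step 4: entry.** Any menu induces a vector $V$ in the compact set $\mathcal V\cap[0,2]^4$. The first three marginals of $X$ have no atoms. By (14), the menu's expected profit is at most $J_{G^*}(V_1,V_2,V_3)+\varepsilon\,\xi(V)$, where

$$\xi(V)=-f_3\pi_3(V)\kappa(V_3)+\pi_4(V)^+H(V_4)\,\mathbb 1(V_4\ge z_0).$$

The function $\xi$ is bounded, upper semicontinuous and independent of $\varepsilon$. By (11) and (13),

$$\xi(V)<0\quad\text{whenever }(V_1,V_2,V_3)=U(\tau)\text{ with }\tau\in[\tau_1,0].\tag{15}$$

Inequalities (12) and (15) are strict on compact sets. They therefore survive a small increase in $u_4$, which can only raise the profit in Step 3. Make such an increase, so that $u_4>u_3$.

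By Proposition 4, the continuous function $J_{G^*}$ is nonpositive and has three kinds of zeros.

- If $(V_1,V_2,V_3)\le\underline U$, both terms of $\xi$ vanish nearby, by the support of $\kappa$ and (12).
- If $(V_1,V_2,V_3)=U(\tau)$ with $-\infty<\tau<\tau_1$, then nearby $\pi_3>0$ and the second term of $\xi$ vanishes.
- If $(V_1,V_2,V_3)=U(\tau)$ with $\tau\ge\tau_1$, then $\xi<0$ nearby, by (15).

So $\xi\le0$ on an open neighbourhood of the zero set. Outside it, $J_{G^*}$ is bounded above by a negative constant. For small $\varepsilon$, every menu therefore has nonpositive expected profit.

If all firms post the same draw, each earns a $1/N$ share of the positive profit, and no fixed deviation earns more than zero. This is a CCE.

For small $\varepsilon$ the four-type economy satisfies (R1). Finally, a slightly larger multiple of $\kappa$ also satisfies (13). Taking $u_4-u_3$ and $\varepsilon$ small enough for both choices gives two lotteries in the same economy with different distributions of $X_3$. ∎
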